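# Closed-Form Graph Filters Are Nearly Minimax for Inductive One-Bit Matrix Completion under Every Submodular Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive one-bit matrix completion asks for the items that a new user likes, given a random subset of those likes. Closed-form filters on an item-item graph do this well in practice. This raises two questions: how many observations does the problem need, and how much can a nonlinear method gain? We answer both, up to logarithmic factors, for every *submodular model*, that is, every class of user populations defined by upper bounds on the means of submodular functions. Such models include smoothness on any graph or hypergraph and monotonicity on any partial order.

Let $\mathrm{OPT}$ be the best worst-case error over the model when the labels of about $m$ random items are seen. We prove that a thresholded Tikhonov filter has error $O(\mathrm{OPT}\log m\log(e/\mathrm{OPT})+1/m+\varepsilon)$. It uses positive labels only, at a known sampling rate that is larger by a factor $O(\log(1/\varepsilon))$. Given enough training users, its graph is found by a linear program that does not know the model. The factor $\log m$ is necessary, up to $\log\log m$, for every linear threshold rule. For signals of bounded cut on an arbitrary weighted graph, we also express the optimal error through an isoperimetric quantity, up to logarithmic factors in the error and the rate and a small additive term.

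## 1 Introduction

A recommender system sees some of a user's likes and none of the dislikes. Write $y\in\{0,1\}^n$ for the preferences of a new user over $n$ items. The system observes a vector $s$ in which each one of $y$ survives independently with probability $p$. It also holds a matrix $\mathbf R$ of such observations from earlier users. Recovering $y$ from $s$ and $\mathbf R$ is inductive one-bit matrix completion.

Chen et al. (2023) treat $y$ as a signal on an item-item graph built from $\mathbf R$ and estimate it by a linear filter. In their experiments this closed form is competitive with neural networks at a fraction of the cost. Their theory gives upper bounds for the filter, and they list the sample complexity as an open problem: an irregular graph has no evident analogue of sampling "every other node". Their experiments also suggest a second question. When is a closed form as good as any algorithm?

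Existing optimality results for Laplacian methods rely on particular geometries, such as neighborhood graphs (Green et al., 2021) or graphs with prescribed eigenvalue growth (Kirichenko & van Zanten, 2018). For real-valued signals of bounded variation under squared loss, linear smoothers are suboptimal even on grids (Sadhanala et al., 2016). See **Appendix A** for related work.

We show that for one-bit signals no geometric assumption is needed. It is enough that smoothness is measured by submodular functions. This does not follow by approximating such a function with a graph cut. For example, the indicator that $y$ is nonconstant is submodular, and no cut function approximates it within a factor smaller than $n/4$.

The challenge is the lower bound. Whenever the filter fails on a population, we need a population on which *every* algorithm fails, and it must satisfy constraints that we do not know. We construct one by recombining independent users, adapting an induction of Razborov (1992) from circuit complexity. The new population hides independent random bits on small groups of items, yet it increases the mean of no submodular function. The contributions are:

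- **A Lower Bound for Every Submodular Model.** For any nonadaptive way of sampling at most $m$ labels, a nearest-neighbor rule has error $O(\mathrm{OPT}\log(2m)\log(e/\mathrm{OPT}))$ on the same samples (Theorem 5).

- **Near-Optimality of the Closed Form.** A thresholded Tikhonov filter on a learned graph attains the same order from positive labels alone, with logarithmic oversampling and an additive $O(1/m+\varepsilon)$ (Theorem 6). Any submodular error guarantee of any algorithm transfers to such a filter, with an $O(\log^2(2m))$ factor and the same provisos (Corollary 7).

- **Sample Complexity on Arbitrary Graphs.** For signals of bounded cut, the optimal error is governed by how many vertices can be split off in small pieces. Under the same oversampling, the upper and lower bounds differ by one logarithm and a small additive term (Theorem 8).

- **The Price of Linearity.** On the hypercube, a nonlinear algorithm beats every linear threshold rule by a factor $\Omega(\log m/\log\log m)$, even if the rule receives on the order of $m^2$ labels (Theorem 9).

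## 2 Preliminaries

Let $V$ be a set of $n$ items. We identify a signal $y\in\{0,1\}^V$ with its support. A *population* is a distribution $\mu$ on signals. It determines popularities and a pseudometric on items:
$$\theta_v=\Pr_\mu(y_v=1),\qquad \bar\theta=\frac1n\sum_v\theta_v,\qquad d(u,v)=\Pr_\mu(y_u\ne y_v).$$
The error of an estimate $\hat y$ on the signal $y$ is
$$\mathrm{err}(y)=\sum_v\pi_v\Pr(\hat y_v\neq y_v).$$
The probability vector $\pi$ is uniform, except in Theorem 5, where it is arbitrary.

**Definition 1 (Sampling).** A *design* is the law of a random set $\Omega\subseteq V$ that is independent of $y$. The design *of rate $p$* includes each item independently with probability $p$. The *labelled observation* is $(\Omega,y|_\Omega)$. The *positive-only observation* is the indicator vector $s$ of $y\cap\Omega$.

Positive-only observation at rate $p$ is the noise model of Chen et al. (2023) with flip rate $1-p$.

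**Definition 2 (Submodular Model).** A function $F:2^V\to\mathbb R$ is *submodular* if $F(A\cup B)+F(A\cap B)\le F(A)+F(B)$ for all $A,B$. A *submodular model* is a nonempty set
$$\mathcal M=\{\mu:\ \mathbb E_\mu F_i(y)\le\Phi_i\ \text{ for all } i\},$$
where $(F_i)$ is any family of submodular functions and the $\Phi_i$ are real numbers.

The following constraints, in any combination, define such a model.

- *Spectral smoothness:* $\mathbb E\,y^\top Ly\le\omega\,\mathbb E\|y\|^2$, for a graph or hypergraph Laplacian $L$ with nonnegative weights, normalized or not. Every population of $\omega$-bandlimited signals satisfies this.
- *Cuts:* a bound on the mean cut in a graph, a directed graph or a hypergraph.
- *Monotonicity* in a partial order: $\mathbb E\sum_{u\prec v}y_u(1-y_v)\le0$.
- *Focused interests:* a bound on the mean number of categories that $y$ touches, or on its mean rank in a matroid.
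- *Known popularities:* prescribed values of $\theta_v$.

**Definition 3 (Optimal Error).** For a model and a design, let
$$\mathrm{OPT}=\sup_{\nu\in\mathcal M}\ \inf_{\text{algorithms}}\ \mathbb E_\nu\,\mathrm{err}(y),$$
where the algorithm receives the labelled observation. We write $\mathrm{OPT}_q$ for the design of rate $q$.

The algorithm in this benchmark knows the population, sees negative labels and has unlimited computation. Hence no method, however it is trained, has worst-case error below $\mathrm{OPT}$ on $\mathcal M$.

Our bounds use the nondecreasing concave function
$$\Psi(x)=\int_0^1\min\{1,x/\delta\}\,\mathrm d\delta .$$
It equals $x\ln(e/x)$ for $0<x\le1$, and $1$ for $x\ge1$. It satisfies $\Psi(cx)\le c\Psi(x)$ for $c\ge1$.

## 3 Near-Optimal Closed Form for 1-bit Matrix Completion

This section defines the graph and the filter, then compares their error with $\mathrm{OPT}$.

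### 3.1 Graph Definition

For an integer $1\le\tau<n$, let $\mathcal W_\tau$ be the set of symmetric $n\times n$ matrices with zero diagonal, row sums $1$ and entries in $[0,1/\tau]$. In such a graph every item has at least $\tau$ neighbors. Write $L_W=I-W$. The *roughness* of a population at scale $\tau$ is
$$\Gamma_\tau(\mu)=\min_{W\in\mathcal W_\tau}\frac1n\,\mathbb E_\mu\, y^\top L_Wy=\min_{W\in\mathcal W_\tau}\frac1{2n}\sum_{u,v}W_{uv}\,d(u,v).$$
Let the columns of $\mathbf R\in\{0,1\}^{n\times N}$ be positive-only observations, at rate $p$, of $N$ independent users from $\mu$. We learn the graph by the linear program
$$\widehat W\in\arg\max_{W\in\mathcal W_\tau}\langle W,\mathbf R\mathbf R^\top\rangle. \tag{1}$$

### 3.2 Closed-form Solution

We use the Tikhonov filter of Chen et al. (2023) with unit parameters, followed by a threshold:
$$\hat y_v=1\quad\Longleftrightarrow\quad\big((I+L_W)^{-1}s\big)_v\ge p/4. \tag{2}$$

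**Proposition 4.** *For every $W\in\mathcal W_\tau$, every signal $y$ and every rate $0<p\le1$, the rule (2) satisfies*
$$n\cdot\mathrm{err}(y)\le16\,y^\top L_Wy+|y|\,e^{-p\tau/24}.$$

Small roughness at scale $\tau$ is therefore sufficient for recovery at a rate of order $1/\tau$. Our main results show that it is also necessary.

### 3.3 Error Analysis

We begin with labelled observations. Given $\mu$ and $\Omega$, put
$$r_v(\Omega)=\min\Big\{\theta_v,\ 1-\theta_v,\ \min_{u\in\Omega}d(u,v)\Big\}.$$
The *nearest-neighbor rule* outputs $0$, $1$ or $y_u$ at $v$, according to which term attains the minimum. Its mean error under $\mu$ is $\mathbb E\sum_v\pi_vr_v(\Omega)$.

**Theorem 5 (Error Analysis, any design).** *Let $\mathcal M$ be a submodular model and $\pi$ any probability vector. Suppose that the design has $|\Omega|\le m$, where $m\ge1$. For every $\mu\in\mathcal M$, the nearest-neighbor rule satisfies*
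$$\mathbb E_\mu\,\mathrm{err}(y)\le\Psi\big(5\ln(32m)\,\mathrm{OPT}\big).$$

**Remark.** The bound depends neither on $n$ nor on the functions that define the model, and the rule uses only pairwise statistics. The design may be a fixed sampling set or $m$ independent draws from $\pi$. In particular, the theorem covers monotone classification on every finite partial order under every distribution. The proof is in **Appendix C**.

We turn to positive-only observations. Theorem 6, Corollary 7 and Theorem 8 use the parameters
$$\frac1n\le q\le\frac14,\quad m=qn,\quad \tau=\Big\lfloor\frac1{4q}\Big\rfloor,\quad \ell=\ln(256m),\quad 0<\varepsilon<1,\quad 192\,q\ln\frac1\varepsilon\le p\le1. \tag{3}$$
The benchmark samples at rate $q$ and the filter at rate $p$. Since $1/(8q)\le\tau\le1/(4q)$, we have $e^{-p\tau/24}\le\varepsilon$ and $\tau/n\le1/(4m)$.

**Theorem 6 (Error Analysis, positive labels only).** *Assume (3). Let $\mathcal M$ be a submodular model and let $\mu\in\mathcal M$. Then*
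$$\Gamma_\tau(\mu)\le8\,\Psi(5\ell\,\mathrm{OPT}_q)+\frac1m. \tag{4}$$
*Suppose further that $\bar\theta>0$, $0<\beta<1$ and $N\ge2^{13}\ln(n^2/\beta)/(\varepsilon^2p^2\bar\theta)$. With probability at least $1-\beta$ over $\mathbf R$, the rule (2) on the graph (1) satisfies*
$$\mathbb E_\mu\,\mathrm{err}(y)\le128\,\Psi(5\ell\,\mathrm{OPT}_q)+\frac{16}m+2\varepsilon\bar\theta. \tag{5}$$

**Remark.** The procedure uses only $\tau$ and $p$, so (5) holds simultaneously for every submodular model that contains $\mu$.

The theorem also gives a meaning to sampling "every $\tau$-th node". Let $\Gamma=\sup_{\mu\in\mathcal M}\Gamma_\tau(\mu)$. By Proposition 4, error $16\Gamma+\varepsilon$ is attainable at rate $O(\ln(1/\varepsilon)/\tau)$. By (4), if $\Gamma\ge2/m$, then every algorithm at rate $1/(4\tau)$ has worst-case error $\Omega\big(\Gamma/(\ell\ln(e/\Gamma))\big)$.

Error bounds for graph methods are often affine in a smoothness penalty, and hence submodular in the signal. Every bound of this kind can be realized in closed form.

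**Corollary 7 (Transfer of Guarantees).** *Assume (3). Suppose that some algorithm, given labelled observations at rate $q$, has $\mathrm{err}(y)\le F(y)$ for all $y$, where $F$ is submodular. Then there is a single graph $W\in\mathcal W_\tau$ on which (2) satisfies, for all $y$,*
$$\mathrm{err}(y)\le640\,\ell^2F(y)+\frac{144}m+\varepsilon\frac{|y|}n.$$

## 4 Sample Complexity on Arbitrary Graphs

### 4.1 An Isoperimetric Formula

Let $G$ be any undirected graph on $V$ with weights $c_{uv}\ge0$. Its Laplacian energy on a one-bit signal is $\mathrm{cut}(y)=\sum_{\{u,v\}}c_{uv}|y_u-y_v|$. For $\Phi\ge0$, define
$$\mathrm{Frag}_\tau(\Phi)=\frac1n\max\Big\{\sum_i|S_i|:\ S_i\subseteq V\text{ disjoint},\ |S_i|\le2\tau,\ \sum_i\mathrm{cut}(S_i)\le\Phi\Big\}.$$

**Theorem 8 (Every Graph).** *Assume (3), and let $\mathcal Y=\{y:\mathrm{cut}(y)\le\Phi\}$.*

1. *Every algorithm with labelled observations at rate $q$ has $\max_{y\in\mathcal Y}\mathrm{err}(y)\ge\frac14\mathrm{Frag}_\tau(\Phi)$.*
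2. *For some $W\in\mathcal W_\tau$, the rule (2) at rate $p$ has $\max_{y\in\mathcal Y}\mathrm{err}(y)\le400\,\ell\,\big(\mathrm{Frag}_\tau(\Phi)+1/m\big)+\varepsilon$.*

**Remark.** Here the constraint holds for each signal, and only one logarithm is lost in the error. The graph $W$ used for filtering need not be the graph $G$ that defines smoothness.

### 4.2 The Price of Linearity

A *linear threshold rule* sets $\hat y_v=1$ exactly when $\sum_{u\in\Omega}H_{vu}y_u\ge h_v$. The real numbers $H_{vu}$ and $h_v$ may depend on $\Omega$, on the population and on independent randomness such as training data. This class contains every thresholded spectral filter on every graph.

**Theorem 9 (The Logarithm Is Needed).** *There is a constant $C$ such that the following holds for all large integers $m$. Let $G$ be the unweighted hypercube of dimension $m^2$, so that $n=2^{m^2}$.*

1. *Some algorithm with positive-only observations at rate $m/n$ satisfies, for all $y$,*
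$$\mathrm{err}(y)\le C\,\frac{\ln\ln m}{\ln m}\Big(1+\frac{\mathrm{cut}(y)}n\Big).$$
2. *There is a population of signals with $\mathrm{cut}(y)=n/2$ on which every linear threshold rule, at any rate up to $m^2/(2000n)$, has mean error at least $1/5$.*

**Remark.** By Theorem 6, the error of the closed form can be made to vanish whenever $\mathrm{OPT}_q=o(1/\ln m)$ as $m\to\infty$. By Theorem 9, no linear threshold rule can achieve this under the condition $\mathrm{OPT}_q=O(\ln\ln m/\ln m)$. Thus $\ell$ cannot be replaced by $o(\ln m/\ln\ln m)$ in (5) or in Theorem 8, whatever graph, filter or threshold is used.

## 5 Conclusion

Under any submodular model, the sample complexity of inductive one-bit matrix completion is determined by pairwise item statistics, up to logarithmic factors and an additive error $O(1/m)$. A closed-form filter on a learned graph attains it to this accuracy. Nonlinear methods can improve the worst-case error by a nearly logarithmic factor. A substantially larger worst-case advantage requires structure that submodular constraints cannot express.

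## References

- N. Cesa-Bianchi, C. Gentile, F. Vitale, G. Zappella. Random spanning trees and the prediction of weighted graphs. *JMLR*, 2013.
- M. Charikar, S. Guha, É. Tardos, D. Shmoys. A constant-factor approximation algorithm for the k-median problem. *JCSS*, 2002.
- C. Chen, H. Geng, G. Zeng, Z. Han, H. Chai, X. Yang, J. Yan. Graph signal sampling for inductive one-bit matrix completion: a closed-form solution. *ICLR*, 2023. arXiv:2302.03933.
- S. Chen, R. Varma, A. Singh, J. Kovačević. Signal recovery on graphs: fundamental limits of sampling strategies. 2016. arXiv:1512.05405.
- D. Donoho, R. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 1990.
- A. Green, S. Balakrishnan, R. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. 2021. arXiv:2106.01529.
- P. Indyk, R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC*, 1998.
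- T. Jebara, J. Wang, S.-F. Chang. Graph construction and b-matching for semi-supervised learning. *ICML*, 2009.
- V. Kalofolias. How to learn a graph from smooth signals. *AISTATS*, 2016.
- E. Kelman, G. Kindler, N. Lifshitz, D. Minzer, M. Safra. Towards a proof of the Fourier–entropy conjecture? 2020. arXiv:1911.10579.
- A. Kirichenko, H. van Zanten. Minimax lower bounds for function estimation on graphs. 2018. arXiv:1709.06360.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- A. Müller, D. Stoyan. *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.
- I. Pesenson. Sampling in Paley–Wiener spaces on combinatorial graphs. *Trans. AMS*, 2008.
- H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.
- A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*, 1992.
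- V. Sadhanala, Y.-X. Wang, R. Tibshirani. Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. 2016. arXiv:1605.08400.
- Y. Yu, O. H. Madrid Padilla, A. Rinaldo. Optimal partition recovery in general graphs. 2021. arXiv:2110.10989.

---

**Appendix A** discusses related work and **Appendix B** discusses limitations. The proofs are in **Appendices C–G**.

## A Related Work

**Graph signal sampling.** Pesenson (2008) gives conditions under which a set of vertices determines a bandlimited signal, and Chen et al. (2023) adapt this viewpoint to positive-only data. Minimax bounds are known for approximately bandlimited real signals (Chen et al., 2016), for Sobolev classes under geometric assumptions (Kirichenko & van Zanten, 2018; Green et al., 2021), and for partition recovery from noisy values at all vertices (Yu et al., 2021). We know of no earlier characterization of the sampling error that applies to all submodular models.

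**Optimality of simple estimators.** Donoho et al. (1990) show that linear estimators are nearly minimax on orthosymmetric, quadratically convex sets in Gaussian noise. Theorem 6 plays a similar role for sampled one-bit signals. It is consistent with Sadhanala et al. (2016), whose signals are real-valued and whose linear estimates are not thresholded. For cut functions, passing to trees at logarithmic cost is familiar from routing (Räcke, 2008), and random trees are used in online prediction (Cesa-Bianchi et al., 2013).

**Sources of the techniques.** Razborov (1992) proved that a submodular complexity measure is $O(t)$ on every Boolean function of $t$ variables. His induction glues two independent random functions along one variable, and this idea drives Lemma 10. We run it on the extension of Lovász (1983), after adding the sum of the users. This gives an inequality with constant one and needs neither symmetry nor nonnegativity. In the language of Müller & Stoyan (2002), Lemma 10 is a comparison in the supermodular order.

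Partitioning by random bits is standard in locality-sensitive hashing (Indyk & Motwani, 1998). The greedy step in Lemma 11 comes from facility location (Charikar et al., 2002). The program (1) is a fractional version of $b$-matching (Jebara et al., 2009) and is close to graph learning from smooth signals (Kalofolias, 2016).

## B Limitation and Future Work

**Limitation on the benchmark.** We compare with the worst case over a model. On one particular population a nonlinear method can do far better (Appendix G.1). Exact bandlimitedness is in general not a submodular constraint, although the spectral smoothness that it implies is one.

**Limitation on computation.** The graph (1) is computed in polynomial time from training data. The graphs in Corollary 7 and Theorem 8 come from the minimax theorem, and we give no efficient construction of them.

**Future work on logarithms.** We do not know whether the logarithm inside $\Psi$, or the oversampling factor $\ln(1/\varepsilon)$, is necessary.

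## C Proof of Theorem 5

*Proof.* We prove a slightly stronger statement. For any design and any real $M\ge1$, with $\lambda=\ln(32M)$,
$$\mathbb E\Big[\mathbf 1\{|\Omega|\le M\}\sum_v\pi_vr_v(\Omega)\Big]\le\Psi(5\lambda\,\mathrm{OPT}). \tag{6}$$

**Construction of a hard population.** Fix an integer $t\ge2$. Draw $y^1,\dots,y^t$ independently from $\mu$, and let $Y=y^1+\dots+y^t$. An *atom* is a class of items that have the same vector $(y^1_v,\dots,y^t_v)$. The function $Y$ is constant on each atom. Call the atom *mixed* if this constant is neither $0$ nor $t$.

Define $g:V\to\{0,1\}$ to be $0$ where $Y=0$, to be $1$ where $Y=t$, and to equal an independent fair coin on each mixed atom. Independently choose one of the following sets as the output:
$$z=\begin{cases}\{Y+g\ge j\}&\text{with probability }\frac2{3t}\text{ for each }j=1,\dots,t+1,\\[2pt] \{Y\ge j\}&\text{with probability }\frac1{3t}\text{ for each }j=2,\dots,t-1.\end{cases}$$
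The probabilities sum to one. Let $\nu_t$ be the law of $z$. Lemma 10 below gives $\mathbb E_{\nu_t}F\le\mathbb E_\mu F$ for every submodular $F$. Hence $\nu_t\in\mathcal M$.

**Every algorithm errs on it.** Reveal $y^1,\dots,y^t$ to the algorithm, together with the chosen case and index $j$. This can only help it. Let $A_v$ be the atom of $v$.

Suppose that $A_v$ is mixed and disjoint from $\Omega$, and that the first case was chosen with $j=Y_v+1$. Then $z_v$ is the coin of $A_v$, while the observed labels involve only the other coins. The algorithm therefore errs at $v$ with conditional probability $1/2$. It follows that
$$\mathrm{OPT}\ge\frac1{3t}\sum_v\pi_v\Pr(A_v\text{ is mixed and }A_v\cap\Omega=\emptyset). \tag{7}$$

**Choice of $t$.** For $0<\delta\le1$, take $t=\lceil\lambda/\delta\rceil$. Since $\lambda>3$, we have $2\le t\le4\lambda/(3\delta)$. Condition on a set $\Omega$ with $|\Omega|\le M$ and $r_v(\Omega)\ge\delta$.

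Each of the events $Y_v=0$, $Y_v=t$, and $u\in A_v$ for a given $u\in\Omega$, then has probability at most $(1-\delta)^t\le1/(32M)$. So the event in (7) has conditional probability at least $1-(M+2)/(32M)\ge29/32$.

Let $T(\delta)=\sum_v\pi_v\Pr(|\Omega|\le M,\ r_v(\Omega)\ge\delta)$. By (7),
$$\mathrm{OPT}\ge\frac\delta{4\lambda}\cdot\frac{29}{32}\,T(\delta)\ge\frac{\delta\,T(\delta)}{5\lambda}.$$
Thus $T(\delta)\le\min\{1,5\lambda\,\mathrm{OPT}/\delta\}$. The left side of (6) equals $\int_0^1T(\delta)\,\mathrm d\delta$, which proves (6). Taking $M=m$ gives the theorem. ∎

**Lemma 10 (Recombination).** *Fix any signals $y^1,\dots,y^t$ with $t\ge2$, and construct $z$ as above. Every submodular $F$ satisfies*
$$\mathbb E\,F(z)\le\frac1t\sum_{k=1}^tF(y^k).$$

*Proof.* After subtracting a constant, assume $F(\emptyset)=0$. For $\phi:V\to\mathbb Z_{\ge0}$, let $f(\phi)=\sum_{j\ge1}F(\{\phi\ge j\})$. Write $\vee$ and $\wedge$ for the pointwise maximum and minimum. We use three facts:

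- (a) $f(\phi\vee\psi)+f(\phi\wedge\psi)\le f(\phi)+f(\psi)$.
- (b) $f(\phi+1)=f(\phi)+F(V)$.
- (c) $f(\phi+\mathbf 1_B)\le f(\phi)+F(B)$ for every $B\subseteq V$.

Fact (a) is submodularity applied at each level, and (b) is immediate. For (c), let $E_j=\{\phi\ge j\}$, so that $E_0=V$. Then $\{\phi+\mathbf 1_B\ge j\}=E_j\cup(E_{j-1}\cap B)$, and these two sets intersect in $E_j\cap B$. Hence
$$F(\{\phi+\mathbf 1_B\ge j\})\le F(E_j)+F(E_{j-1}\cap B)-F(E_j\cap B).$$
Summing over $j\ge1$ gives (c).

Let $U=\{Y\ge1\}$ and $J=\{Y\ge t\}$. For $0\le k\le t$, let $\mathcal A_k$ be the partition of $V$ by the values of $y^1,\dots,y^k$. With independent fair bits $\xi_A$, define
$$g_k=\mathbf 1_J+\sum_{A\in\mathcal A_k}\xi_A\mathbf 1_{A\cap(U\setminus J)},\qquad \phi_k=y^1+\dots+y^k+g_k.$$
Then $\mathbb Ef(\phi_0)=\frac12\big(F(U)+F(J)\big)$, and $\phi_t$ has the law of $Y+g$. We claim that
$$\mathbb Ef(\phi_{k+1})\le\mathbb Ef(\phi_k)+F(y^{k+1}). \tag{8}$$

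Let $B=y^{k+1}$, and let $\phi,\phi'$ be independent copies of $\phi_k$. Define
$$\psi=\begin{cases}\phi'+1&\text{on }B,\\ \phi&\text{off }B,\end{cases}\qquad\qquad \psi'=\begin{cases}\phi+1&\text{on }B,\\ \phi'&\text{off }B.\end{cases}$$
In each of these functions, the sets $A\cap B$ and $A\setminus B$ for $A\in\mathcal A_k$ carry independent coins. So each has the law of $\phi_{k+1}$.

Since $|\phi-\phi'|\le1$ everywhere, checking on and off $B$ gives
$$(\phi+1)\vee(\phi'+2\cdot\mathbf 1_B)=\psi+1,\qquad(\phi+1)\wedge(\phi'+2\cdot\mathbf 1_B)=\psi'.$$
Now apply (a), then (b) on both sides, then (c) twice. The terms $F(V)$ cancel, leaving
$$f(\psi)+f(\psi')\le f(\phi)+f(\phi')+2F(B).$$
Taking expectations proves (8).

Put $\Sigma=\sum_kF(y^k)$. By (8), $\mathbb Ef(Y+g)\le\Sigma+\frac12\big(F(U)+F(J)\big)$. By (c), $f(Y)\le\Sigma$. Therefore
$$\mathbb EF(z)=\frac2{3t}\,\mathbb Ef(Y+g)+\frac1{3t}\big(f(Y)-F(U)-F(J)\big)\le\frac\Sigma t.\qquad∎$$

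## D Proof of Proposition 4

*Proof.* Let $K=\sum_{k\ge1}2^{-k}W^k$. This matrix is symmetric and stochastic, with entries at most $1/\tau$. Since $(I+L_W)^{-1}=(I+K)/2$, the rule (2) outputs $1$ exactly when $s_v+(Ks)_v\ge p/2$.

Let $b_v=\sum_uK_{vu}|y_u-y_v|$. For $x\in[-1,1]$ we have $1-x^k\le k(1-x)$, and $\sum_kk2^{-k}=2$. Hence $I-K\preceq2L_W$, and
$$\sum_vb_v=2y^\top(I-K)y\le4y^\top L_Wy.$$
There are three cases.

- If $y_v=0$, then $s_v=0$ and $\mathbb E(Ks)_v=pb_v$. By Markov's inequality, the error probability at $v$ is at most $2b_v$.
- If $y_v=1$ and $b_v>1/4$, the error probability is trivially at most $4b_v$.
- If $y_v=1$ and $b_v\le1/4$, then $\tau(Ks)_v$ is a sum of independent variables in $[0,1]$ with mean $a\ge3p\tau/4$. An error requires this sum to fall below $2a/3$. By the Chernoff bound, this has probability at most $e^{-a/18}\le e^{-p\tau/24}$.

Summing over $v$ completes the proof. ∎

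## E Proof of Theorem 6 and Corollary 7

Let $\delta_v$ be the smallest radius at which the closed $d$-ball around $v$ contains at least $\tau+1$ items. At most $\tau$ items are at distance less than $\delta_v$ from $v$. By the triangle inequality, $|\delta_u-\delta_v|\le d(u,v)$.

**Proof of the first part of Theorem 6.** Sort the items by popularity. Call $v$ *regular* if it is neither among the first $\tau$ nor among the last $\tau$.

For a regular $v$, there are $\tau$ other items $u$ with $d(u,v)\le\theta_u+\theta_v\le2\theta_v$. Likewise there are $\tau$ other items with $d(u,v)\le2(1-\theta_v)$. Thus $\delta_v\le2\min\{\theta_v,1-\theta_v\}$.

Sample $\Omega$ at rate $q$. It contains an item at distance less than $\delta_v$ from $v$ with probability at most $q\tau\le1/4$. Also $\Pr(|\Omega|>4m)\le1/4$. So for regular $v$, with probability at least $1/2$ we have both $|\Omega|\le4m$ and $r_v(\Omega)\ge\delta_v/2$. By (6) with $M=4m$,
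$$\frac1n\sum_{v\text{ regular}}\delta_v\le4\,\Psi(5\ell\,\mathrm{OPT}_q).$$
The remaining items contribute at most $2\tau/n\le1/(2m)$. Lemma 11 below now gives (4).

**Proof of the second part of Theorem 6.** Let $Q=\mathbb E_\mu yy^\top$ and $\widehat Q=\mathbf R\mathbf R^\top/(Np^2)$. For $u\neq v$, the entry $(\mathbf R\mathbf R^\top)_{uv}$ is binomial with parameters $N$ and $p^2Q_{uv}$.

Put $a=\ln(n^2/\beta)/(Np^2)$, so that $a\le2^{-13}\varepsilon^2\bar\theta$. By Bernstein's inequality and a union bound, with probability at least $1-\beta$,
$$|\widehat Q_{uv}-Q_{uv}|\le\sqrt{2aQ_{uv}}+a\qquad\text{for all }u\ne v.$$
Every $W\in\mathcal W_\tau$ has zero diagonal, and $Q_{uv}\le\theta_u$. On this event, Jensen's inequality therefore gives
$$\frac1n\big|\langle W,\widehat Q-Q\rangle\big|\le\sqrt{2a\bar\theta}+a\le\frac{\varepsilon\bar\theta}{32}\qquad\text{for all }W\in\mathcal W_\tau.$$
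We have $\frac1n\mathbb E_\mu y^\top L_Wy=\bar\theta-\frac1n\langle W,Q\rangle$, and $\widehat W$ maximizes $\langle W,\widehat Q\rangle$. Hence
$$\frac1n\mathbb E_\mu y^\top L_{\widehat W}y\le\Gamma_\tau(\mu)+\frac{\varepsilon\bar\theta}{16}.$$
By Proposition 4, the mean error is at most $16\Gamma_\tau(\mu)+2\varepsilon\bar\theta$. Together with (4), this is (5). ∎

**Proof of Corollary 7.** Given any population $\mu$, consider the model $\{\nu:\mathbb E_\nu F\le\mathbb E_\mu F\}$. It contains $\mu$, and the assumed algorithm shows that $\mathrm{OPT}_q\le\mathbb E_\mu F$.

Splitting the integral that defines $\Psi$ at $1/m$ gives $\Psi(x)\le1/m+\ell x$. By (4),
$$\max_\mu\ \min_{W\in\mathcal W_\tau}\ \mathbb E_\mu\Big[\frac1ny^\top L_Wy-40\ell^2F(y)\Big]\le\frac9m.$$
The objective is affine in each argument, and both domains are polytopes. By the minimax theorem, a single $W$ satisfies the inequality for every $y$. Proposition 4 finishes the proof. ∎

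**Lemma 11 (Neighbors Give a Graph).** *Every population satisfies $\Gamma_\tau(\mu)\le\frac2n\sum_v\delta_v$.*

*Proof.* Scan the items in nondecreasing order of $\delta_v$. Make $v$ a center unless an earlier center lies at distance at most $2\delta_v$. Then assign each item $v$ to a nearest center $c(v)$, so that $d(v,c(v))\le2\delta_v$.

Distinct centers satisfy $d(c,c')>2\max\{\delta_c,\delta_{c'}\}$. Every item within distance $\delta_c$ of a center $c$ is therefore assigned to $c$. So every cluster has at least $\tau+1$ items.

Set $W_{uv}=1/(|S|-1)$ for distinct $u,v$ in the same cluster $S$, and $W_{uv}=0$ otherwise. Then $W\in\mathcal W_\tau$, and
$$\frac12\sum_{u,v}W_{uv}d(u,v)\le\frac12\sum_{u,v}W_{uv}\big(d(u,c(u))+d(v,c(v))\big)\le2\sum_v\delta_v.\qquad∎$$

## F Proof of Theorem 8

**Proof of the lower bound.** Take sets $S_i$ that attain $\mathrm{Frag}_\tau(\Phi)$. Let $y$ be the union of a uniformly random subfamily of them, so that $y\in\mathcal Y$. Each $S_i$ is disjoint from $\Omega$ with probability at least $1-2\tau q\ge1/2$. In that case any algorithm errs on each of its items with probability $1/2$. The mean error is at least $\frac14\mathrm{Frag}_\tau(\Phi)$.

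**Proof of the upper bound.** Let $\mu$ be any population on $\mathcal Y$, and define $\delta_v$ as in Appendix E. Draw $r$ uniformly from $(0,1)$. Draw $t=\lceil\ell/r\rceil\le4\ell/(3r)$ independent users and form their atoms. Let
$$B_r=\{v:\ r\le\delta_v<2r\}.$$
A *piece* is a nonempty set $A\cap B_r$, where $A$ is an atom with $|A|\le2\tau$. Let $X$ be the expected total size of the pieces.

*The pieces cover many items.* We have $v\in B_r$ exactly when $r\in(\delta_v/2,\delta_v]$, which has probability $\delta_v/2$. Fix such an $r$. The atom of $v$ contains at most $\tau$ items at distance less than $\delta_v$. The expected number of its other items is at most $ne^{-\ell}=1/(256q)\le\tau/32$. By Markov's inequality, the atom has size at most $2\tau$ with probability at least $31/32$. Hence
$$X\ge\frac{31}{64}\sum_v\delta_v. \tag{9}$$

*The pieces have small cuts.* Consider an edge $uv$ with $a=\delta_u\le b=\delta_v$, so that $b-a\le d(u,v)$. It can leave a piece in only two ways.

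- Exactly one endpoint lies in $B_r$. This has probability at most $\frac32(b-a)$.
- Both endpoints lie in $B_r$, so $r\in(b/2,a]$, and they lie in different atoms. Given $r$, the latter has probability at most $t\,d(u,v)$. Integrating over $r$ gives at most $\frac43\ell\,d(u,v)\ln2$.

Since $\ell>5$, the total probability is at most $\frac32\ell\,d(u,v)$. An edge leaves at most two pieces, and $\sum_{\{u,v\}}c_{uv}d(u,v)=\mathbb E_\mu\mathrm{cut}(y)\le\Phi$. So the expected sum of the cuts of the pieces is at most $3\ell\Phi$.

*Selecting pieces.* Suppose $X>0$. Call a piece $S$ *cheap* if $\mathrm{cut}(S)\le6\ell\Phi|S|/X$. The other pieces have expected total size at most $X/2$; if $\Phi=0$, there are almost surely none. In some outcome, the cheap pieces therefore have total size at least $X/2$.

In that outcome, add cheap pieces one at a time for as long as the total size stays at most $X/(6\ell)$. Their cuts sum to at most $\Phi$, and their total size is at least $X/(6\ell)-2\tau$. Hence
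$$X\le6\ell\big(n\,\mathrm{Frag}_\tau(\Phi)+2\tau\big),$$
which also holds when $X=0$.

By (9) and Lemma 11, $\Gamma_\tau(\mu)\le25\ell\big(\mathrm{Frag}_\tau(\Phi)+1/m\big)$ for every $\mu$ on $\mathcal Y$. The minimax theorem gives one $W$ for which $\frac1ny^\top L_Wy$ obeys this bound for all $y\in\mathcal Y$. Proposition 4 completes the proof. ∎

## G Proof of Theorem 9

Let $V=\{0,1\}^k$ with $k=m^2$. For $S\subseteq\{1,\dots,k\}$, write
$$\chi_S(v)=(-1)^{\sum_{i\in S}v_i},\qquad\tilde y(S)=\frac1n\sum_vy_v\chi_S(v).$$
The total influence of $y$ is $\mathcal I(y)=\sum_S|S|\,\tilde y(S)^2=\mathrm{cut}(y)/(2n)$.

**Proof of the first part.** Let $D=\lceil\ln m\rceil$ and $\gamma=m^{-1/4}$. For $|S|\le D$, compute
$$a_S=\frac1m\sum_vs_v\chi_S(v).$$
This estimate has mean $\tilde y(S)$ and variance at most $1/m$. Bernstein's inequality gives $\Pr(|a_S-\tilde y(S)|>\gamma)\le2e^{-\sqrt m/3}$. There are at most $(k+1)^D=e^{O(\ln^2m)}$ such sets. So for large $m$, all the estimates are within $\gamma$ with probability at least $1-\gamma$.

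Let $x=\sum a_S\chi_S$, summed over the sets with $|S|\le D$ and $|a_S|>2\gamma$. Output $\hat y=\{x\ge1/2\}$. The fraction of errors is at most $\frac4n\|x-y\|^2$.

On the event above, a coefficient with $|S|\le D$ contributes at most $\min\{\tilde y(S)^2,9\gamma^2\}$ to $\frac1n\|x-y\|^2$. We bound three groups of coefficients.

- Those with $|S|\le D$ and $\tilde y(S)^2>\gamma$ number at most $1/\gamma$. They contribute at most $9\gamma$.
- Those with $|S|\le D$ and $\tilde y(S)^2\le\gamma$ contribute at most
$$\frac1{\ln(1/\gamma)}\sum_{|S|\le D}\tilde y(S)^2\ln\frac1{\tilde y(S)^2}=O\Big(\frac{\ln\ln m}{\ln m}\,\mathcal I(y)\Big),$$
by Lemma 12 below.
- Those with $|S|>D$ contribute at most $\mathcal I(y)/D$.

Adding these terms and the failure probability proves the claim.

**Proof of the second part.** Let the population be uniform on the $k$ coordinate signals $y^{(i)}_v=v_i$. Each has cut $n/2$. By Markov's inequality, $|\Omega|\le k/200$ with probability at least $9/10$. Fix such an $\Omega$ and fix the randomness of the rule. For large $m$ we have $|\Omega|+1\le k/100$.

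The possible observations $y^{(1)}|_\Omega,\dots,y^{(k)}|_\Omega$ are $k$ fixed points of $\mathbb R^\Omega$. For each item $v$, the $k$ predictions at $v$ form a labelling of these points by a halfspace. Halfspaces in $\mathbb R^\Omega$ have VC dimension $|\Omega|+1$. By Sauer's lemma, there are at most $(100e)^{k/100}\le e^{0.06k}$ such labellings.

The correct list of predictions at $v$ is $(v_1,\dots,v_k)$, which is $v$ itself. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $V$. So all but a fraction $e^{-0.06k}$ of the items are farther than $k/4$ from every halfspace labelling. Each such item is misclassified for at least a quarter of the signals. For large $m$, the mean error is therefore at least
$$\frac9{10}\cdot\frac14\big(1-e^{-0.06k}\big)\ge\frac15.\qquad∎$$

**Lemma 12 (restated from Theorem 1.3 in Kelman et al., 2020).** *There is an absolute constant $C_0$ such that, for every $y:\{0,1\}^k\to\{0,1\}$ and every $D$,*
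$$\sum_{|S|\le D}\tilde y(S)^2\ln\frac1{\tilde y(S)^2}\le C_0\sum_{|S|\le D}|S|\ln(|S|+1)\,\tilde y(S)^2+C_0\,\mathcal I(y).$$

### G.1 Extra Discussion

**Some assumption on the model is necessary.** Suppose that $y$ is known to be one of the $k$ coordinate signals. At rate $m/n$, a wrong coordinate is consistent with all the observed ones with probability $(1-m/n)^{n/4}\le e^{-m/4}$. Elimination therefore has error at most $m^2e^{-m/4}$, while every linear threshold rule has error at least $1/5$. Lemma 10 shows why no submodular model has such a gap: a model that contains this population also contains all of its recombinations $\nu_t$.

**The factor $\ell$ in (4) has the exact order.** Take instead $k=\lceil8\ln(16m)\rceil$, $q=m/n$ and the model $\mathbb E\,\mathrm{cut}(y)\le n/2$. For large $m$, there are at most $(200e)^{k/200}\le\sqrt m$ sets with $|S|\le k/200$. Keeping all of their estimates $a_S$ and rounding gives
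$$\mathrm{OPT}_q\le4\big(m^{-1/2}+50/k\big)=O(1/\ln m).$$
For the coordinate population, $d$ is the normalized Hamming distance. A ball of radius $1/4$ contains at most $ne^{-k/8}\le\tau/2$ items. Every row of every $W\in\mathcal W_\tau$ thus puts at least half of its weight outside this ball, so $\Gamma_\tau(\mu)\ge1/16$. Hence (4) fails if $\ell$ is replaced by any function that is $o(\ln m)$.
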